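# A Short Proof, and a Correction, of the Root Graph Theorem for Bounded Tree-width Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Parviainen, Farahani and Lagergren learn Bayesian networks of tree-width at most $k$ by solving an integer linear program. Its correctness rests on the claim that every *root graph* is acyclic and becomes a $k$-tree when its roots are deleted. We replace their five lemmas by two short counts, one on a strong component and one along a topological order. The claim itself needs a correction: its sparsity condition is stated for sets without roots, but is applied to sets that may contain roots. With the condition in the form in which it is applied, we prove the theorem and its converse for all $k$. With the condition as printed, we prove the theorem for $k\le 3$ and give a counterexample for every $k\ge 4$.

## 1 INTRODUCTION

A *Bayesian network* describes a probability distribution by means of a directed acyclic graph (DAG) on its variables. Inference in such a network is NP-hard (Cooper, 1990), but it is fast when the DAG has small *tree-width*. It is therefore natural to impose a tree-width bound when the DAG is learned from data.

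Several exact methods do this. Korhonen and Parviainen (2013) use dynamic programming. Parviainen et al. (2014), henceforth PFL, use an integer linear program (ILP) that places the moralized graph of the network inside an auxiliary directed graph, called a root graph. Their main theoretical result, Lemmas 4 and 5 of their paper, says that a root graph is acyclic and that its non-root nodes span a $k$-tree. We call this the *root graph theorem*. Nie et al. (2014) give a different program, in which additional ordering variables impose acyclicity directly. Their argument does not address root graphs, and we know of no proof of the theorem besides that of PFL.

The PFL proof introduces prime arcs and prime cycles. An extremal argument turns a cycle into a prime cycle, an induction along that cycle locates the children of its nodes, and a count exhibits a set with too many arcs. A second induction builds the $k$-tree.

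We keep PFL's idea of exhibiting a set with too many arcs, but we build the set from a whole strong component. Prime arcs, prime cycles and the extremal argument are then unnecessary, because all nodes of a strong component have the same children outside it. With the arcs reversed, this is a known property of in-tournament digraphs (Bang-Jensen et al., 1993; see also Nunes da Silva et al., 2019, Section 6), and we include its three-line proof. The $k$-tree comes from the equality case of the usual edge count for degenerate graphs. Characterizations of $k$-trees by their number of edges go back to Rose (1974).

The set with too many arcs may contain roots, both in PFL's proof and in ours. The printed definition of a root graph does not restrict such sets, and as a result **the theorem as printed is false for every $k\ge4$**. We prove it under the hypothesis that PFL's argument uses, and we show that this hypothesis is necessary. Our theorem thus covers every root graph for which the published conclusion is true.

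Section 2 fixes the notation. The proof is in Section 3.1, and Section 3.2 settles the printed statement. Section 4 draws the consequences for the ILP, and Section 5 concludes.

## 2 PRELIMINARIES

### 2.1 Directed Graphs

Our directed graphs are finite and have neither loops nor pairs of opposite arcs, as in PFL's program. If $uv$ is an arc, then $u$ is a *parent* of $v$, $v$ is a *child* of $u$, and the two nodes are *adjacent*. Pairwise adjacent nodes form a *tournament*. Paths and cycles are directed. A tournament without 3-cycles is transitive and hence acyclic. A *strong component* is a maximal set of mutually reachable nodes.

We write $G[W]$ for the subgraph induced by $W$ and $e(W)$ for its number of arcs. Forgetting the directions of the arcs gives the *skeleton*.

### 2.2 Tree-width

Fix $k\ge1$. A *$k$-tree* is built from a clique on $k$ vertices by repeatedly adding a vertex whose neighbors form a clique of size $k$. For $m\ge k$, a $k$-tree on $m$ vertices has

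$$b(m)=\sum_{i=1}^{m}\min(i-1,k)=(m-k)k+\binom k2=km-\binom{k+1}{2}$$

edges. A graph with at least $k$ vertices has *tree-width* at most $k$ exactly when it is a spanning subgraph of a $k$-tree. In particular, tree-width is at least the minimum degree.

The *moralized graph* of a DAG is the undirected graph obtained by making each node and its parents a clique. By the tree-width of a DAG we mean that of its moralized graph.

### 2.3 Problem Statement

Let $N$ be a set of $n\ge k$ nodes, and let $R$ be a disjoint set of $k$ *roots*. Following PFL, a directed graph $G$ on $N\cup R$ is a *semi-root graph* if

1. $G$ has no 3-cycle,
2. every node of $N$ has exactly $k$ children, and they form a tournament,
3. $R$ forms a tournament, and no arc leaves $R$, and
4. $e(N)=b(n)$.

It is a *root graph* if, in addition,

5. $e(W)\le b(|W|)$ for all $W\subseteq N$ with $|W|\ge k$.

By (1) and (3), every cycle of a semi-root graph lies in $N$ and has at least four nodes.

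The problem is to show that $G$ is acyclic and that the skeleton of $G[N]$ is a $k$-tree. In their Lemma 4, PFL apply (5) to a cycle together with the children of its nodes. These children may be roots, so the condition they use is

- (5\*) $e(W)\le b(|W|)$ for all $W\subseteq N\cup R$ with $|W|\ge k$.

## 3 BOUNDING TREE-WIDTH

### 3.1 The Short Proof

Let $G$ be a semi-root graph. We first show that a cycle forces too many arcs.

**Lemma 1** *Let $S$ be a strong component of $G$ that contains a cycle. Then all nodes of $S$ have the same set $K$ of children outside $S$. The set $W=S\cup K$ satisfies $|W|>k$ and $e(W)>b(|W|)$.*

*Proof.* We have $S\subseteq N$. Let $uv$ be an arc within $S$, and let $x\notin S$ be a child of $u$. By (2), $x$ and $v$ are adjacent. An arc $xv$ would put $x$ on a path from $u$ to $v$, and hence in $S$. So $x$ is a child of $v$. Since any two nodes of $S$ are joined by a path within $S$, the first claim follows.

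The set $W$ contains a node and its $k$ children, so $|W|>k$. By (2), $K$ is a tournament. Its size is $k-d$ for some $d\ge1$, because a node of $S$ has a child in $S$. Counting the arcs that start in $S$ and the arcs within $K$ gives

$$e(W)\ \ge\ k|S|+\binom{k-d}{2}\ =\ b(|W|)+\binom{d+1}{2}\ >\ b(|W|).\qquad\square$$

Without cycles, the inequality goes the other way.

**Lemma 2** *Let $W\subseteq N\cup R$, with $|W|\ge k$ and $G[W]$ acyclic. Then $e(W)\le b(|W|)$. If equality holds, then the skeleton of $G[W]$ is a $k$-tree.*

*Proof.* List $W$ as $w_1,w_2,\dots$ with children before their parents. The earlier neighbors of $w_i$ are exactly its children in $W$. By (2) and (3), they form a clique of size at most $\min(i-1,k)$. These bounds sum to $b(|W|)$. If equality holds, then every bound is attained. Thus $w_1,\dots,w_k$ form a clique, and each later node is attached to a clique of size $k$. □

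The two lemmas give the theorem, together with its converse.

**Theorem 3** *If a semi-root graph $G$ satisfies (5\*), then $G$ is acyclic and the skeleton of $G[N]$ is a $k$-tree. Conversely, each of these two conclusions implies (5\*).*

*Proof.* By (5\*) and Lemma 1, $G$ is acyclic. By (4) and Lemma 2, the skeleton of $G[N]$ is a $k$-tree.

Conversely, acyclicity implies (5\*) by Lemma 2. Suppose that the skeleton of $G[N]$ is a $k$-tree and that $G$ has a cycle. On a shortest cycle, take the node that enters the $k$-tree last. Its two neighbors on the cycle are adjacent, and either direction of this arc yields a shorter cycle. Hence $G$ is acyclic in this case too. □

### 3.2 The Condition as Printed

The proof above is complete. We now ask when the weaker condition (5) can replace (5\*). For small $k$ it can, because few arcs are available to enter $R$.

**Proposition 4** *If $k\le3$, then every root graph $G$ is acyclic, and the skeleton of $G[N]$ is a $k$-tree.*

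*Proof.* By (4) and Lemma 2, it suffices to prove acyclicity. By (2) and (4), exactly $kn-b(n)=\binom{k+1}2\le6$ arcs go from $N$ to $R$. By (5), the set $K$ of Lemma 1 always contains a root. So every node on a cycle has a child in $R$.

Suppose that there is a cycle, and take $S$ and $K$ as in Lemma 1. Since $|S|\ge4$, we must have $k=3$, $|S|\le6$ and $|K\cap R|=1$. Moreover, at most two arcs go from $N\setminus S$ to $R$.

Suppose that $K$ contains a node $x\in N$. Follow arcs of $G[N]$ from $x$. The walk never enters $S$, since $x\notin S$. It either stops at a node with three children in $R$, or closes a cycle, which sends at least four arcs to $R$. Both are impossible. So $K$ is a single root, and each node of $S$ has two children in $S$.

By averaging, some $v\in S$ has at least two parents in $S$. Let $p$ and $q$ be its children in $S$, named so that $pq$ is an arc. The two children of $q$ in $S$ differ from $v$, $p$ and $q$, and by (1) they are not parents of $v$. This gives $|S|\ge7$, a contradiction. □

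The last paragraph is a special case of the out-degree two bound of Caccetta and Häggkvist (1978). For larger $k$, there are enough arcs into $R$ to accommodate a power of a cycle.

**Proposition 5** *For every $k\ge4$, there is a root graph $G$ that has a cycle and for which the skeleton of $G[N]$ has tree-width at least $2k-2>k$.*

*Proof.* Let $m=\binom{k+1}2$ and $N=\mathbb Z_m$, so that $b(w)=kw-m$. Make $R$ a transitive tournament and fix $r\in R$. Give each $i\in N$ the children

$$i+1,\ i+2,\ \dots,\ i+k-1,\ \text{ and }\ r.$$

Since $m-3(k-1)=(k-2)(k-3)/2>0$, there is no cycle of length at most three. This gives (1). Conditions (2) and (3) hold by construction, and (4) holds because $e(N)=(k-1)m=b(m)$.

For (5), let $W\subseteq N$ have size $w\ge k$. If $G[W]$ is acyclic, then Lemma 2 applies. Otherwise a cycle of $G[W]$ winds around $\mathbb Z_m$, so each $x\in N\setminus W$ is jumped over by one of its arcs. The tail of that arc is a parent of $x$. Thus at least $m-w$ arcs go from $W$ to $N\setminus W$, and

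$$e(W)\le(k-1)w-(m-w)=b(w).$$

So $G$ is a root graph. It contains the cycle $0,1,\dots,m-1$, and every vertex of the skeleton of $G[N]$ has degree $2k-2$. □

For $k=4$, the example consists of ten nodes on a circle, each pointing to the next three and to one fixed root.

## 4 INTEGER LINEAR PROGRAM

We now return to learning. Each $v\in N$ has a family $\mathcal F_v$ of allowed parent sets $P$, with scores $f(v,P)$. Write $R=\{r_1,\dots,r_k\}$ and $N'=N\cup R$. Binary variables $z_{Pv}$ select the parent sets, and binary variables $y_{ij}$, for distinct $i,j\in N'$, select the arcs of $G$. PFL maximize $\sum_{v,P}f(v,P)z_{Pv}$ under the following constraints, in which $i,j,l$ are distinct:

$$
\begin{aligned}
&\textstyle\sum_{P\in\mathcal F_v}z_{Pv}=1 && v\in N, &&\text{(a)}\\
&\textstyle\sum_{v\in W}\sum_{P\in\mathcal F_v:\,P\cap W=\emptyset}z_{Pv}\ge1 && \emptyset\ne W\subseteq N, &&\text{(b)}\\
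&z_{Pv}\le y_{ij}+y_{ji} && v\in N,\ P\in\mathcal F_v,\ i,j\in P\cup\{v\}, &&\text{(c)}\\
&y_{ij}+y_{ji}\le1 && i,j\in N', &&\text{(d)}\\
&y_{ij}+y_{jl}+y_{li}\le2,\quad y_{ij}+y_{il}-y_{jl}-y_{lj}\le1 && i,j,l\in N', &&\text{(e)}\\
&\textstyle\sum_{j\in N'\setminus\{i\}}y_{ij}=k && i\in N, &&\text{(f)}\\
&y_{rv}=0,\quad y_{r_sr_t}=1 && r\in R,\ v\in N,\ s<t, &&\text{(g)}\\
&\textstyle\sum_{i,j\in N}y_{ij}=b(n), && &&\text{(h)}\\
&\textstyle\sum_{i,j\in W}y_{ij}\le b(|W|) && W\subseteq N,\ |W|\ge k. &&\text{(i)}
\end{aligned}
$$

Constraints (a) and the cluster constraints (b) say that $z$ encodes a directed graph in which every nonempty node set has a member with no parent in the set. That is, $z$ encodes a DAG. Constraints (c) place its moralized graph inside the skeleton of $G[N]$. Constraints (d)–(h) say that $G$ is a semi-root graph with a prescribed order on $R$, and (i) is condition (5).

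**Corollary 6** *Suppose that (i) is imposed for all $W\subseteq N'$ with $|W|\ge k$, or that $k\le3$. Then the feasible solutions encode exactly the DAGs with allowed parent sets and tree-width at most $k$.*

*Proof.* A feasible DAG has tree-width at most $k$ by Theorem 3 or Proposition 4.

Conversely, extend the moralized graph of a DAG of tree-width at most $k$ to a $k$-tree, built in the order $v_1,\dots,v_n$. Direct each edge toward its earlier end, and orient $R$ as in (g). For $i\le k$, add arcs from $v_i$ to $r_i,\dots,r_k$. The children of such a $v_i$ are $v_1,\dots,v_{i-1},r_i,\dots,r_k$, which form a tournament of size $k$. The result is an acyclic semi-root graph, and it satisfies (5\*) by Lemma 2. □

For $k\ge4$, the unmodified program can return a network whose tree-width is too large. To see this, take the graph of Proposition 5 and, for each $i\in\mathbb Z_m$, add to $N$ a node $x_i$ with children $i,\dots,i+k-1$. Each addition preserves (1)–(4). It also preserves (5): a set of size $k$ has at most $\binom k2=b(k)$ arcs, and a larger set $W$ containing the new node has at most $b(|W|-1)+k=b(|W|)$ arcs.

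Now consider the DAG in which each $x_i$ has parents $i,\dots,i+k-1$ and the other nodes have none. Its moralized graph is the skeleton of the enlarged $G[N]$. It is therefore feasible and has tree-width at least $2k-2$. If its parent sets score $1$ and all others score $0$, it is the only optimal DAG.

## 5 DISCUSSION

The root graph theorem comes down to comparing $e(W)$ with $b(|W|)$. A strong component with a cycle, taken together with its children, exceeds the bound. An acyclic set obeys the bound, and meets it only if it spans a $k$-tree.

PFL's experiments use $k=2$ and $k=3$, where Proposition 4 shows that their program is correct as printed. For larger $k$, extending the sparsity constraints to sets that contain roots makes it correct. These statements concern the published formulation; we have not examined the accompanying software.
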